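# An elementary proof of the Mhaskar–Hahm theorem on approximation of functionals by neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Mhaskar and Hahm on the degree of approximation of nonlinear functionals on compact subsets of $L^p([-1,1]^s)$, $1\le p\le\infty$, by generalized translation networks. If the coordinates of the input are suitably perturbed at random and the result is rounded to a finite net, then the probability of each outcome is a polynomial in these coordinates. This observation, together with a basis of maximal determinant, replaces the Legendre expansions, the Nikolskii inequalities and the Newman–Shapiro theorem in the original proof. The resulting estimate has the original order for $p=2$, and a better dependence on the dimension for every other $p$.

## 1 Introduction

The response of a nonlinear system at a fixed instant depends on an entire input signal. A network which models the system must therefore approximate a functional on a set of functions. Sandberg [14] and Chen and Chen [2], among others, showed that such approximation is possible with any accuracy. Mhaskar and Hahm [11, Theorem 2.1] estimated the number of neurons which suffices when only a modulus of continuity of the functional is known. This estimate is the subject of the present paper. (The statement is in Section 2.)

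The proof in [11] replaces the input by a polynomial, and regards the functional as a function of the Legendre coefficients of this polynomial. It quotes four results. The first is the existence of linear operators of near-best polynomial approximation in $L^p$. The second consists of the Nikolskii inequalities, which are used to pass from $L^p$ to $L^2$ and back. The third is the theorem of Newman and Shapiro [12] on polynomial approximation on a Euclidean ball, with its precise dependence on the dimension. The fourth is Mhaskar's conversion of polynomials into networks [9].

We know of no other proof, although there are several related results. Song, Fan, Chen and Zhou [15] obtain an analogue for deep ReLU networks, and retain the Legendre coefficients and the Nikolskii inequalities. Mhaskar [10] treats more general operators by means of Jacobi kernels and quadrature on high dimensional spheres. He also mentions the possibility of tabulating the target on a finite net. Liu and Shen [6] use Auerbach bases, as well as Lipschitz partitions of unity attached to finite nets, in their study of encoders and decoders on Banach spaces.

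We keep the general plan of [11], which leads from the functional to a polynomial and then to a network. The simplification comes from never introducing a Euclidean structure, so that the second and third of the results above are not needed. Instead, we construct a partition of unity on the set of inputs which consists of nonnegative polynomials in the coordinates of the input. The only estimate on the kernel involved is the finiteness of one fixed univariate integral. We also prove the first and fourth results in the form required, so that no approximation theorem is assumed beyond the density of polynomials.

The individual devices are classical. The basis of maximal determinant is Auerbach's (cf. [8]). The kernel in Lemma 3.2 goes back to Jackson and de la Vallée Poussin (cf. [1]), and products of such kernels are a standard tool in several variables (cf. [7]). Lemma 3.1 builds a de la Vallée Poussin operator from the generalized translation for Chebyshev polynomials of the second kind; see Filbir and Themistoclakis [3] for constructions of this type. Differentiation with respect to the weights appears in Leshno, Lin, Pinkus and Schocken [5] (see also [4], [13]), and Lemma 3.3 is the argument of [9], [11] on a shifted grid. Our contribution is the way in which these are combined, chiefly in Lemma 3.2.

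Section 2 contains the theorem and a comparison with its original form. Section 3 contains the proof.

## 2 Main Results

Let $s\ge1$ be an integer and $1\le p\le\infty$. We write $L^p$ for the real space $L^p([-1,1]^s)$ and $\|\cdot\|_p$ for its norm. As in [11], $L^\infty$ stands for $C([-1,1]^s)$. The space of polynomials in $r$ variables, of degree at most $m$ in each variable, is denoted by $\Pi_{m,r}$, and
$$E_{m,p,s}(f):=\min_{P\in\Pi_{m,s}}\|f-P\|_p .$$
Let $K$ be a nonempty compact subset of $L^p$. We fix positive numbers $M_K$ and $\epsilon_{m,K}$ such that
$$\|f\|_p\le M_K,\qquad E_{m,p,s}(f)\le\epsilon_{m,K},\qquad f\in K,\ m=0,1,\dots. \tag{2.1}$$

Let $\Omega$ be a modulus of continuity, that is, a positive, nondecreasing, subadditive function on $(0,\infty)$ with $\Omega(0+)=0$. We put $\Omega(0):=0$. Monotonicity and subadditivity give
$$\Omega(t)\le(1+t/\delta)\,\Omega(\delta),\qquad t\ge0,\ \delta>0. \tag{2.2}$$
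The functionals to be approximated form the class
$$\mathcal F:=\{F:L^p\to\mathbb R\ :\ |F(f)-F(g)|\le\Omega(\|f-g\|_p)\ \text{ for all } f,g\in L^p\}. \tag{2.3}$$
The letter $c$ stands for a positive constant which depends on $s$ and $M_K$ alone, and may change from one occurrence to the next.

**Theorem 2.1** *Let $d\ge1$ be an integer. Suppose that $\phi:\mathbb R^d\to\mathbb R$ is of class $C^\infty$ in a neighborhood of a point $\mathbf b$, and that*
$$\partial^{\mathbf k}\phi(\mathbf b)\ne0\qquad\text{for all }\mathbf k\in\{0,1,2,\dots\}^d. \tag{2.4}$$
*Let $N\ge1$ and $m\ge0$ be integers, and $D:=(2m+1)^s$. Then one can find a continuous linear operator $L_m:L^p\to\mathbb R^D$ and continuous linear functionals $\gamma_1,\dots,\gamma_N$ on $C(K)$ such that, for each $F\in\mathcal F$,*
$$\sup_{f\in K}\Big|F(f)-\sum_{k=1}^N\gamma_k(F)\,\phi\big(A_kL_m(f)+\mathbf b\big)\Big|\le c\,\big\{\Omega(\epsilon_{m,K})+\Omega(DN^{-1/D})\big\} \tag{2.5}$$
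*with suitable $d\times D$ matrices $A_1,\dots,A_N$ of rank $\min(d,D)$. Of these matrices, only $A_1$ depends on $F$.*

This contains Theorem 2.1 of [11]. The networks there are defined for $d\le D$, in which case our matrices have the required rank $d$. The estimate there has $m^\beta N^{-1/D}$ in place of $DN^{-1/D}$, where
$$\beta:=2s\max(1/p,\,1-1/p)\ge s .$$
If $m\ge1$, then $D\le3^sm^s\le3^sm^\beta$, and hence
$$\Omega(DN^{-1/D})\le3^s\,\Omega(m^\beta N^{-1/D}). \tag{2.6}$$
If $m=0$, the second term in (2.5) is at most $\Omega(1)\le(1+1/\epsilon_{0,K})\Omega(\epsilon_{0,K})$. It is then absorbed in the first term, since the constants in [11] may depend on $K$. Thus (2.5) implies the original estimate, and lowers the exponent from $\beta$ to $s$ when $p\ne2$. The hypothesis $m\ge(\log d)/s$ of [11] is not used.

For example, let $\epsilon_{m,K}=\mathcal O(m^{-\alpha})$ with $\alpha>0$. For large $N$, we take the largest $m$ for which $(1+\alpha/s)D\le\log N/\log\log N$. Then $DN^{-1/D}\le(\log N)^{-\alpha/s}$, and the error is
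$$\mathcal O\left(\Omega\left(\Big(\frac{\log\log N}{\log N}\Big)^{\alpha/s}\right)\right),$$
as in [11]. The lower bound for nonlinear widths in [11, Theorem 2.2] is a separate result, which we do not revisit.

The coefficients $\gamma_k(F)$ in our construction are fixed linear combinations of finitely many values of $F$ *on $K$*. It is therefore evident that they are continuous linear functionals on $C(K)$. (The construction in [11] uses values of $F$ at polynomials which need not belong to $K$.) On the other hand, our coordinates come from an extremal basis, for which we give no closed formula.

## 3 Proofs

The proof has three steps. Lemma 3.1 replaces the input, in a linear manner, by an element of a space of dimension $D$. Lemma 3.2, the main step, provides the polynomial partition of unity. Lemma 3.3 turns its members into networks. The functional $F$ plays no role until these steps are complete.

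**Lemma 3.1** *There is a linear operator $V:L^p\to\Pi_{2m,s}$ such that*
$$\|Vf\|_p\le\Lambda\|f\|_p,\qquad\|f-Vf\|_p\le(1+\Lambda)E_{m,p,s}(f),\qquad f\in L^p, \tag{3.1}$$
*where $\Lambda>0$ depends only on $s$.*

PROOF. First let $s=1$. For $g\in C([-1,1])$, $t>0$ and $0<\theta<\pi$, we put
$$T_tg(\cos\theta):=\frac1{2\sin\theta}\int_{\theta-t}^{\theta+t}g(\cos u)\sin u\,du=\frac1{2\sin\theta}\int_{\cos(\theta+t)}^{\cos(\theta-t)}g(y)\,dy .$$
We claim that $\|T_tg\|_p\le t\|g\|_p$. The last interval of integration has length $2\sin\theta\,|\sin t|\le2t\sin\theta$. This settles the case $p=\infty$. For $p<\infty$, it gives $|T_tg|^p\le t^{p-1}|T_t(|g|^p)|$ by Hölder's inequality. Since $H(u):=|g(\cos u)|^p|\sin u|$ is even and $2\pi$-periodic,
$$\|T_tg\|_p^p\le\frac{t^{p-1}}2\int_0^\pi\!\int_{-t}^tH(\theta+u)\,du\,d\theta=\frac{t^{p-1}}4\int_{-t}^t\int_{-\pi}^\pi H(\theta+u)\,d\theta\,du=t^p\|g\|_p^p .$$

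Fix an even $C^\infty$ function $\eta$ which equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. By Fourier inversion, $\xi\eta(\xi)=\int_0^\infty\rho(t)\sin(\xi t)\,dt$ with a rapidly decreasing function $\rho$. With $\mu:=m+1$, we define for polynomials $g$
$$Vg:=\mu\int_0^\infty\rho(t)\,T_{t/\mu}\,g\,dt .$$
By Minkowski's inequality, $\|Vg\|_p\le\lambda\|g\|_p$, where $\lambda:=\int_0^\infty t|\rho(t)|\,dt$. For $k\ge1$, the polynomial $U_{k-1}(\cos\theta):=\sin k\theta/\sin\theta$ has degree $k-1$, and direct integration gives $T_tU_{k-1}=k^{-1}\sin(kt)\,U_{k-1}$. Hence
$$VU_{k-1}=\eta(k/\mu)\,U_{k-1}.$$
Thus $V$ fixes every element of $\Pi_{m,1}$, and maps all polynomials into $\Pi_{2m,1}$.

For general $s$, we apply this operator in each variable in turn. By Fubini's theorem (or directly, if $p=\infty$), the resulting operator on polynomials has norm at most $\Lambda:=\lambda^s$. It extends by density to an operator $V:L^p\to\Pi_{2m,s}$. The second estimate in (3.1) follows because $f-Vf=(f-P)-V(f-P)$ for all $P\in\Pi_{m,s}$. $\square$

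We now construct the partition of unity. In the rest of this section, $\epsilon:=\epsilon_{m,K}$.

**Lemma 3.2** *There are a continuous linear operator $L_m:L^p\to\mathbb R^D$ with $L_m(K)\subset[-1,1]^D$, and points $f_1,\dots,f_J\in K$, for which the following holds. For every integer $n\ge1$, there are $q_1,\dots,q_J\in\Pi_{n-1,D}$, nonnegative on $[-1,1]^D$ and with sum $1$, such that*
$$\sum_{j=1}^Jq_j(L_m(f))\,\|f-f_j\|_p\le c\,(\epsilon+D/n),\qquad f\in K. \tag{3.2}$$

PROOF. The ball $S:=\{P\in\Pi_{2m,s}:\|P\|_p\le\Lambda M_K\}$ is compact and contains $V(K)$. We choose $e_1,\dots,e_D\in S$ so as to maximize $|\det(e_1,\dots,e_D)|$, computed in any fixed basis of $\Pi_{2m,s}$. The maximum is positive, so the $e_i$ form a basis. Let $L_m(f)$ be the coordinate vector of $Vf$ in this basis. By Cramer's rule and maximality, $L_m(K)\subset[-1,1]^D$.

Next, we choose $f_1,\dots,f_J\in K$ such that every point of $K$ is within $\epsilon$ of one of them. For $\mathbf y\in\mathbb R^D$, let $P_{\mathbf y}:=\sum_iy_ie_i$, and let $\nu(\mathbf y)$ be the least index $j$ which minimizes $\|P_{\mathbf y}-f_j\|_p$. This is a Borel function of $\mathbf y$. If $f\in K$ and $\mathbf x=L_m(f)$, then $P_{\mathbf x}=Vf$ and $\|P_{\mathbf y}-f_{\nu(\mathbf y)}\|_p\le\|P_{\mathbf y}-f\|_p+\epsilon$. Therefore, by (3.1),
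$$\|f-f_{\nu(\mathbf y)}\|_p\le\epsilon+2\|f-Vf\|_p+2\|P_{\mathbf x}-P_{\mathbf y}\|_p\le c\Big(\epsilon+\sum_{i=1}^D|x_i-y_i|\Big). \tag{3.3}$$

Let $\kappa$ be the probability density on $\mathbb R$ proportional to $(\sin(u/4)/u)^4$. Then $\int|u|\kappa(u)\,du<\infty$. The Fourier transform $\hat\kappa(\xi)=\int\kappa(u)e^{-i\xi u}du$ is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$, so it vanishes for $|\xi|\ge1$. Let $\mathbf Z=(Z_1,\dots,Z_D)$ have independent coordinates with density $\kappa$. Taking cosines coordinatewise, we claim that
$$q_j(\cos\boldsymbol\theta):=\operatorname{Prob}\big\{\nu\big(\cos(\boldsymbol\theta+\mathbf Z/n)\big)=j\big\},\qquad\boldsymbol\theta\in\mathbb R^D, \tag{3.4}$$
defines a polynomial $q_j\in\Pi_{n-1,D}$.

Indeed, the right side is the convolution of the indicator $\chi_j$ of $\{\boldsymbol\theta:\nu(\cos\boldsymbol\theta)=j\}$ with $\prod_in\kappa(nu_i)$. It is therefore continuous, and is even and $2\pi$-periodic in each variable. Its Fourier coefficients $\hat\chi_j(\mathbf k)\prod_i\hat\kappa(k_i/n)$ vanish unless all $|k_i|<n$. Hence it is a linear combination of the products $\prod_i\cos k_i\theta_i$ with $0\le k_i<n$, which proves the claim.

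By (3.4), the $q_j$ are nonnegative on the cube and have sum $1$. Given $f\in K$, we write $\mathbf x=L_m(f)=\cos\boldsymbol\theta$, and use (3.3) with $\mathbf y=\cos(\boldsymbol\theta+\mathbf Z/n)$. Since $|x_i-y_i|\le|Z_i|/n$, taking expected values gives (3.2). $\square$

For the last step, let $B$ be the $d\times D$ matrix whose $i$-th column is the standard unit vector of $\mathbb R^d$ with index $\min(i,d)$. For $\mathbf w\in\mathbb R^D$, let $B_{\mathbf w}:=B\operatorname{diag}(w_1,\dots,w_D)$. If no $w_i$ is zero, then $B_{\mathbf w}$, like $B$, has rank $\min(d,D)$. For $h>0$, let $X_{n,h}$ be the span of the $n^D$ functions
$$\mathbf x\mapsto\phi(B_{\mathbf w}\mathbf x+\mathbf b),\qquad\mathbf w\in\{h,2h,\dots,nh\}^D. \tag{3.5}$$

**Lemma 3.3** *For every $q\in\Pi_{n-1,D}$, the distance from $q$ to $X_{n,h}$ in the uniform norm on $[-1,1]^D$ tends to $0$ as $h\to0+$.*

PROOF. It suffices to treat a monomial $\mathbf x^{\mathbf k}$ with $0\le k_i<n$. Let $\psi(\mathbf y):=\phi(B\mathbf y+\mathbf b)$. Then $\partial^{\mathbf k}\psi(\mathbf 0)$ is one of the derivatives in (2.4), and so is not zero. For small $\mathbf w$ and $\mathbf x\in[-1,1]^D$,
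$$\partial_{\mathbf w}^{\mathbf k}\,\phi(B_{\mathbf w}\mathbf x+\mathbf b)=\mathbf x^{\mathbf k}\,(\partial^{\mathbf k}\psi)(w_1x_1,\dots,w_Dx_D). \tag{3.6}$$
Consider the forward difference quotient of $\mathbf w\mapsto\phi(B_{\mathbf w}\mathbf x+\mathbf b)$ of order $\mathbf k$ and step $h$ at the point $(h,\dots,h)$. As a function of $\mathbf x$, it belongs to $X_{n,h}$. By the fundamental theorem of calculus, it is an average of values of (3.6) with $\mathbf w\in[0,nh]^D$. Hence it converges to $\partial^{\mathbf k}\psi(\mathbf 0)\,\mathbf x^{\mathbf k}$, uniformly on the cube. $\square$

PROOF OF THEOREM 2.1. Let $\delta:=\epsilon+DN^{-1/D}$. By subadditivity, it is enough to bound the error by $c\,\Omega(\delta)$. We take $L_m$ and $f_1,\dots,f_J$ from Lemma 3.2.

Suppose that $N\ge2$, and let $n\ge1$ be the largest integer with $n^D\le N-1$. Then $2n\ge n+1\ge N^{1/D}$, so the right side of (3.2) is at most $c\delta$. For $F\in\mathcal F$, $f\in K$ and $\mathbf x=L_m(f)$, it follows from (2.2) that
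$$\Big|F(f)-\sum_jF(f_j)q_j(\mathbf x)\Big|\le\Omega(\delta)\sum_jq_j(\mathbf x)\Big(1+\frac{\|f-f_j\|_p}\delta\Big)\le c\,\Omega(\delta). \tag{3.7}$$

By Lemma 3.3, we may fix $h>0$ and $G_1,\dots,G_J\in X_{n,h}$, independently of $F$, such that
$$\Omega(2M_K)\sum_j|q_j(\mathbf x)-G_j(\mathbf x)|\le\Omega(\delta),\qquad\mathbf x\in[-1,1]^D .$$
Our network is
$$G(\mathbf x):=\frac{F(f_1)}{\phi(\mathbf b)}\,\phi(\tau B\mathbf x+\mathbf b)+\sum_j\big(F(f_j)-F(f_1)\big)G_j(\mathbf x), \tag{3.8}$$
where $\tau=\tau(F)>0$ is so small that the first term is within $\Omega(\delta)$ of $F(f_1)$ on the cube. Since $\sum_jq_j=1$ and $|F(f_j)-F(f_1)|\le\Omega(2M_K)$, the function $G$ is within $2\Omega(\delta)$ of $\sum_jF(f_j)q_j$ on the cube. Together with (3.7), this gives
$$|F(f)-G(L_m(f))|\le c\,\Omega(\delta),\qquad f\in K .$$

After terms are collected, (3.8) consists of one neuron with matrix $A_1=\tau B$ and the $n^D\le N-1$ fixed neurons (3.5). All the matrices have rank $\min(d,D)$. Each coefficient is a linear combination of $F(f_1),\dots,F(f_J)$ whose multipliers do not depend on $F$, and is thus a continuous linear functional on $C(K)$. For any remaining indices $k$, we take $\gamma_k=0$ and $A_k=B$.

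If $N=1$, we keep only the first term of (3.8). This suffices, because now $\delta\ge1$, and so $|F(f)-F(f_1)|\le\Omega(2M_K)\le(1+2M_K)\Omega(\delta)$ for $f\in K$. $\square$

## 4 Conclusions

We have proved the approximation theorem of Mhaskar and Hahm for all $1\le p\le\infty$, all moduli of continuity, and all the activation functions admitted in the original statement. The factor $m^\beta$ is replaced by the dimension $D$, which arises simply from adding the errors in the $D$ coordinates in (3.3).

The networks are deterministic, since probability serves only to describe the integrals (3.4). They use finitely many observations of the functional on admissible inputs, and depend on these linearly through their coefficients. All the weights are chosen in advance, except those of a single neuron which reproduces the constant $F(f_1)$.
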